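# Reproducible Interpretations Are Robust: The Optimal Attack Radius of SmoothGrad

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$K$ robustness certificates for smoothed saliency maps require a bounded map with large gaps between its values. They also protect the population average rather than the finite-sample map that a user sees. We prove a guarantee with none of these restrictions. Let an arbitrary saliency map be averaged over $q$ Gaussian perturbations of standard deviation $\sigma$, at an input that itself carries Gaussian noise of standard deviation $s\le\sigma$. At most such inputs, an adversary whose $L_2$ budget is small compared with
$$\rho^*=\frac{\sigma}{\sqrt q}+\frac{s\log(e\sigma/s)}{\log q}$$
can barely change the distribution of the resulting feature ranking. In particular, the worst-case top-$K$ overlap is nearly the overlap between two clean runs. This holds for every network, in every dimension, with no assumption on gaps or moments. A small ReLU network shows that $\rho^*$ is optimal up to a constant factor for all $q$ and $s$. Thus the robust radius of SmoothGrad is of order $\sigma/\log q$ when $s=\sigma$, although it is only $\sigma/\sqrt q$ at worst-case inputs.

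## 1 Introduction

### 1.1 Motivation

A saliency map is usually read as a ranking of input features. Ghorbani et al. (2019) showed that small adversarial perturbations can scramble this ranking. Levine, Singla and Feizi (2019) gave a certified defense based on SmoothGrad (Smilkov et al., 2017), which averages a saliency map $h$ over Gaussian perturbations of the input. For $h$ with values in $[0,1]^n$ and population average $\bar h$, they proved that feature $i$ stays above feature $j$ under every perturbation of norm at most $\rho$ whenever
$$\Phi^{-1}(\bar h_i(x))-\Phi^{-1}(\bar h_j(x))\ge 2\rho/\sigma, \tag{1.1}$$
where $\Phi$ is the standard normal cdf.

They found the resulting top-$K$ certificates vacuous for SmoothGrad and Quadratic SmoothGrad, and designed a sparsified variant with larger gaps. In their experiments, however, Quadratic SmoothGrad was about as robust as the certified method. This leaves a basic question open: *how robust is SmoothGrad itself, as it is actually computed?*

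Gap conditions suggest a pessimistic answer. An average of $q$ samples reliably orders two features whose means differ by a few times $1/\sqrt q$ standard deviations. A perturbation of order $\sigma/\sqrt q$ can close such a gap. So it appears that any gain in precision brings an equal loss in robustness. We show that, for every network, this loss occurs only at exceptional inputs.

### 1.2 Proposed Approach and Main Contributions

A *run* at $x$ computes $\tilde h(x)=\frac1q\sum_{k=1}^q h(x+\epsilon_k)$ with fresh independent $\epsilon_k\sim\mathcal N(0,\sigma^2I)$. Let $\bar R(x,\tilde x,K)$ be the expected number of top-$K$ features shared by independent runs at $x$ and $\tilde x$. The clean value $\bar R(x,x,K)$ measures the *reproducibility* of the interpretation. It is an upper bound on the worst-case overlap, since the adversary may leave the input alone.

We study inputs $X\sim\mathcal N(x_0,s^2I)$ with $x_0$ arbitrary, as in smoothed analysis (Spielman and Teng, 2004). The adversary knows the network and sees $X$ before attacking. Our main result is that the upper bound is nearly attained.

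> **Theorem (informal).** For every $\alpha>0$ there is $c(\alpha)>0$ such that the following holds for every saliency map $h:\mathbb R^n\to\mathbb R^n$. With probability at least $1-\alpha$ over $X$,
> $$\bar R(X,\tilde x,K)\ge \bar R(X,X,K)-\alpha n\qquad\text{for all $K$ and all }\|\tilde x-X\|_2\le c(\alpha)\rho^*.$$
> Conversely, there is a ReLU network on which a perturbation of norm $O(\rho^*)$ typically reduces the overlap from at least $0.9K$ to at most $0.1K$, with $K=n/2$.

Intuitively, whatever part of the ranking survives a change of random seed also survives an attack. The theorem covers the original, scaled, quadratic and sparsified versions of SmoothGrad without modifying them.

Section 2 gives the precise statement and a certificate computed by rerunning the method. Section 3 treats the population map: the radius given by (1.1) is proportional to the gap, and we obtain a logarithmic dependence with an explicit constant. Section 4 shows that $\rho^*$ is optimal.

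To our knowledge, the best previous radius valid for arbitrary finite-sample maps was of order $\sigma/\sqrt q$, obtained by composing the Gaussian bound over the $q$ samples. Later certificates for interpretation (Liu et al., 2022; Anani et al., 2025) still need gaps or margins in a bounded population map. Those certificates hold at each individual input. Ours hold with high probability over the input noise, and Section 4 shows that this is unavoidable.

## 2 Robust Interpretation without a Gap

### 2.1 Notation

Throughout, $q\ge2$, $0\le s\le\sigma$, and $X\sim\mathcal N(x_0,s^2I)$. We set
$$\rho^*=\frac{\sigma}{\sqrt q}+\frac{s\log(e\sigma/s)}{\log q},$$
where the second term is zero if $s=0$. Logarithms are natural, norms are Euclidean, and all functions are Borel. We write $\bar f(x)=\mathbb E f(x+\epsilon)$ with $\epsilon\sim\mathcal N(0,\sigma^2I)$, when this exists. Features are ranked in decreasing order, with ties broken in favor of the smaller index. The letter $C$ denotes absolute constants, which may change from line to line.

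Our bounds are uniform in $x_0$, so they hold for any data distribution convolved with $\mathcal N(0,s^2I)$. If the data are noiseless, the defender can publish one shift $\xi\sim\mathcal N(0,s^2I)$ and run SmoothGrad at $x+\xi$. The results then apply to each clean input chosen independently of $\xi$, even against an adversary who knows $\xi$.

### 2.2 Robustness Certificate

We compare runs at two inputs through a coupling, which is used only in the analysis.

**Definition 2.1.** *Paired runs* at $x$ and $\tilde x$ use $q$ independent pairs $(y_k,\tilde y_k)$ drawn from the standard maximal coupling of $\mathcal N(x,\sigma^2I)$ and $\mathcal N(\tilde x,\sigma^2I)$. For $f:\mathbb R^n\to\mathbb R$, put $S_x=\sum_k f(y_k)$, $S_{\tilde x}=\sum_k f(\tilde y_k)$, and
$$\operatorname{flip}_f(x)=\sup_{\|\tilde x-x\|\le\rho}\Pr\big[\mathbf 1\{S_x>0\}\ne\mathbf 1\{S_{\tilde x}>0\}\big].$$

Each of the paired runs has the law of an ordinary run. The coupling does not depend on $f$, so it serves for all pairs of features at once. For $f=h_j-h_i$ with $i<j$, the flip probability is the largest probability with which an attack reverses the order of features $i$ and $j$.

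**Theorem 1.** *For every $n$, every $f:\mathbb R^n\to\mathbb R$ and every $\rho>0$,*
$$\mathbb E\,\operatorname{flip}_f(X)\le C\,(\rho/\rho^*)^{1/8}.$$

The function $f$ need not even be integrable. Taking $f$ with values $\pm1$ shows that the same bound holds for the $q$-sample majority vote of a randomized smoothing classifier. For saliency maps we obtain the following.

**Theorem 2.** *Let $h:\mathbb R^n\to\mathbb R^n$ be arbitrary, and rank features by $\tilde h_i$ or by $|\tilde h_i|$.*

*(a) The expected overlaps satisfy*
$$\mathbb E\,\max_K\sup_{\|\tilde x-X\|\le\rho}\big|\bar R(X,\tilde x,K)-\bar R(X,X,K)\big|\le Cn\,(\rho/\rho^*)^{1/16}.$$

*(b) Fix $K$, $k\ge1$ and $\alpha>0$. Make a reference run and $k$ reruns at $X$. Let $R^{\rm cert}$ be the smallest top-$K$ overlap between the reference run and a rerun, minus $\alpha n$. Let an adversary choose $\tilde x$ with $\|\tilde x-X\|\le\rho$ after seeing $h$, $X$ and all these runs. Then a fresh run at $\tilde x$ has top-$K$ overlap at least $R^{\rm cert}$ with the reference run, with probability at least*
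$$1-\frac1{k+1}-\frac{C}{\alpha^2}(\rho/\rho^*)^{1/8}$$
*over $X$ and all runs.*

The proof of Theorem 1 has three steps.

1. Locally, the law of $S_x$ is close to a fixed law translated by a drift. The drift is the smoothing of a clipped version of $f$, so it is an entire function of $x$.
2. The adversary's direction can be replaced by a random circle through $X$, at a cost independent of $n$.
3. Along that circle, the drift behaves like a polynomial with $O(\log q/\log(e\sigma/s))$ zeros per unit angle.

The main difficulty is that the clipping levels, and the value that the drift must cross, change along the circle. Treating each short arc separately loses a power of $\log q$. We avoid this by splitting the drift into a core shared by all arcs and a tail of much smaller dynamic range.

## 3 Logarithmic Dependence on the Gap for the Population Map

The population map has no sampling noise to hide arbitrarily small gaps, so some dependence on the gap must remain. It turns out to be logarithmic.

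**Theorem 3.** *Let $s>0$, $0<\rho\le\sigma/3$, $\gamma>0$ and $V^2=\mathbb Ef(X+\epsilon)^2<\infty$. Then*
$$\Pr\big[\,|\bar f(X)|\ge\gamma\text{ and }\bar f(\tilde x)=0\text{ for some }\|\tilde x-X\|\le\rho\,\big]\le\frac{1.31\,\rho}{s\operatorname{arsinh}\frac{\sigma}{\sqrt2 s}}\log\Big(1+\frac{V^2}{\gamma^2}\Big).$$
*For $s=\sigma$, the right side is at most $\frac{2\rho}{\sigma}\log(1+V^2/\gamma^2)$.*

For instance, take $f=h_i-h_j$ for a map with values in $[0,1]^n$. If the two smoothed values are near $1/2$ and differ by $10^{-6}$, then (1.1) certifies a radius of about $1.25\cdot10^{-6}\sigma$. By Theorem 3 with $s=\sigma$, the inputs at which a gap of at least $10^{-6}$ can be closed within radius $10^{-3}\sigma$ have probability below $6\%$.

## 4 Optimality of the Radius

**Theorem 4.** *For all $q\ge2$, $0\le s\le\sigma$ and even $n\ge\max(2,\log q)$, there are a point $x_0$ and a ReLU network $F$ with $O(n)$ units such that the following holds for $h=\nabla F$ and $K=n/2$. With probability at least $0.9$ over $X$, there is $\tilde x$ with $\|\tilde x-X\|\le C\rho^*$ and*
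$$\bar R(X,X,K)\ge0.9K,\qquad \bar R(X,\tilde x,K)\le0.1K.$$
*The same network works for scaled SmoothGrad, Quadratic SmoothGrad, and Sparsified SmoothGrad with sparsification parameter $1/2$.*

Hence all these methods have the same worst-case radius, up to constants. The case $s=0$ shows that no guarantee valid at every input can improve on $\sigma/\sqrt q$.

## 5 Conclusion

We determined, up to constant factors, the largest radius at which reproducibility of a smoothed interpretation implies its adversarial robustness for every network. Neither boundedness nor a gap is needed.

The constants in Theorems 1 and 2 have not been evaluated, and the exponent $1/8$ is not optimized, so these theorems do not yet give numerical certificates. The top-$K$ error is additive in $n$. It is therefore informative when $K$ is a constant fraction of $n$, as in the experiments of Levine et al. (2019).

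## References

- A. Anani, T. Lorenz, M. Fritz, B. Schiele. Pixel-level certified explanations via randomized smoothing. *ICML*, 2025.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- H. Donnelly, C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. *Invent. Math.* 93, 1988.
- C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 1968.
- A. Ghorbani, A. Abid, J. Zou. Interpretation of neural networks is fragile. *AAAI*, 2019.
- D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomials. arXiv:0912.2709, 2009.
- Z. Kelley, R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. arXiv:2103.14134, 2021.
- A. Levine, S. Singla, S. Feizi. Certifiably robust interpretation in deep learning. arXiv:1905.12105, 2019.
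- A. Liu, X. Chen, S. Liu, L. Xia, C. Gan. Certifiably robust interpretation via Rényi differential privacy. *Artificial Intelligence*, 2022.
- L. Loomis. A note on the Hilbert transform. *Bull. Amer. Math. Soc.* 52, 1946.
- J. Mohapatra, C.-Y. Ko, T.-W. Weng, P.-Y. Chen, S. Liu, L. Daniel. Higher-order certification for randomized smoothing. *NeurIPS*, 2020.
- *Near-optimal independence for fooling Gaussian PTFs.* arXiv:2612.47788.
- E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.
- R. O'Donnell, R. Servedio, L.-Y. Tan, D. Kane. Fooling Gaussian PTFs via local hyperconcentration. arXiv:2103.07809, 2021.
- G. Pólya. Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete. *Sitzungsber. Preuss. Akad. Wiss.*, 1928.
- H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
- D. Smilkov, N. Thorat, B. Kim, F. Viégas, M. Wattenberg. SmoothGrad: removing noise by adding noise. arXiv:1706.03825, 2017.
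- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM* 51, 2004.
- V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.
- S. Zargarbashi, M. Akhondzadeh, A. Bojchevski. Should we pay this much for robustness? Efficient proxy certificates with marginal guarantees. arXiv:2611.08035, 2026.

## A Proofs

We rescale so that $\sigma=1$, and write $P_x=\mathcal N(x,I)$ and $L=\log q$. Except in the proof of Theorem 4, we translate so that $x_0=0$.

### A.1 Standard Facts

**(F1)** For $\omega:\mathbb R^n\to[0,1]$, the function $\Phi^{-1}(\bar\omega)$ is 1-Lipschitz unless $\bar\omega$ is identically $0$ or $1$ (Levine et al., 2019, Lemma 1; Salman et al., 2019). Since
$$\Phi'(\Phi^{-1}(p))\le p\sqrt{2\log(1/p)}\le\sqrt{2L}\,(p+1/q),$$
the function $\log(1+q\bar\omega)$ is $\sqrt{2L}$-Lipschitz.

**(F2)** Under $\mathcal N(z,\varsigma^2I)$, the $t$-neighborhood of a set of measure at least $p$ has measure at least $\Phi(\Phi^{-1}(p)+t/\varsigma)$ (Borell, 1975). A 1-Lipschitz function falls at least $t$ below its mean with probability at most $e^{-t^2/2\varsigma^2}$.

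**(F3)** For i.i.d. real variables $V_1,\dots,V_q$ and $\lambda>0$ (Esseen, 1968),
$$\sup_t\Pr\Big[t\le\sum_kV_k\le t+\lambda\Big]\le \frac{C\lambda}{\sqrt{q\,\mathbb E\min\{(V_1-V_2)^2,\lambda^2\}}}.$$

**(F4)** For a monic polynomial $p$ of degree $k\ge1$, the set $\{t\in\mathbb R:|p(t)|\le\lambda^k\}$ has measure at most $4\lambda$ (Pólya, 1928).

**(F5)** The Hilbert transform of $u\in L^1(\mathbb R)$ exceeds $\lambda$ in absolute value on a set of measure at most $C\|u\|_1/\lambda$ (Kolmogorov's inequality; see Loomis, 1946).

**Complex noise.** For $\phi\in L^2(P_x)$, the smoothing $\bar\phi$ extends to the entire function
$$\bar\phi(x+\zeta)=\mathbb E\big[\phi(x+\epsilon)e^{\zeta\cdot\epsilon-\zeta\cdot\zeta/2}\big]=\sum_\nu c_\nu\frac{\zeta^\nu}{\sqrt{\nu!}},$$
where $c_\nu$ are the orthonormal Hermite coefficients of $\phi(x+\cdot)$. Let $W$ be a standard complex Gaussian vector, with $\mathbb E|W_i|^2=1$. Orthogonality of monomials and hypercontractivity (Nelson, 1973) give, for $0\le\eta\le1$,
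$$\mathbb E|\bar\phi(x+\eta W)|^2=\sum_\nu\eta^{2|\nu|}c_\nu^2\le\|\phi\|^2_{L^{1+\eta^2}(P_x)}. \tag{A.1}$$

**The random circle.** Let $\xi,\xi',\xi''$ be independent standard real Gaussian vectors, and put
$$X(z)=s(\xi\cos z+\xi'\sin z),\qquad z\in\mathbb C.$$
The law of this process is invariant under real shifts of $z$, and $X(\theta)$ has the law of $X$ for real $\theta$. Comparing the covariances of real and imaginary parts gives
$$X(\theta+i\beta)\overset d=X+\eta W,\qquad\eta=\sqrt2\,s\,|\sinh\beta|, \tag{A.2}$$
with $W$ independent of $X$.

### A.2 Proof of Theorem 1

Put $\kappa=(\rho/\rho^*)^{1/8}$. We must show that $\mathbb E\operatorname{flip}_f(X)\le C\kappa$, so we may assume that $\kappa$ is below a small absolute constant.

A coupled pair differs with probability at most $\rho$, and $\rho^*\le3$. Hence $\operatorname{flip}_f\le3q\kappa^8$, and we may also assume $q>\kappa^{-3}$. Set
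$$A=\kappa^{-2},\qquad\delta_0=\kappa^3/\sqrt{2L}.$$
Since $\rho^*\le2/\sqrt L$, we have $\rho\le\delta_0$.

#### Reduction to an analytic drift

We clip $f$ so that about $A$ of the $q$ samples lie beyond each end. Say that an interval $I=[a,b]$, with $a\le b$, *fits* $x$ if
$$qP_x(f<a)\le A+1,\quad qP_x(f\le a)\ge A-1,\quad qP_x(f>b)\le A+1,\quad qP_x(f\ge b)\ge A-1.$$
The first two conditions define a compact interval of values of $a$, and the last two a compact interval of values of $b$.

Let $I_x=[a_x,b_x]$ run from the $A/q$ quantile to the $1-A/q$ quantile of $f$ under $P_x$. It satisfies the four conditions with $A$ in place of $A\pm1$. There is also a largest interval $I_x^+$ that fits $x$, and it contains all the others.

Let $f_I$ be $f$ clipped to $I$, and define
$$U_I(x)=q\,\overline{f_I}(x)-A(a+b),\qquad Z_x=S_x-U_{I_x}(x).$$
For $I'=[a',b']$ we have, with oriented integrals,
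$$f_I-f_{I'}=\int_{a'}^a\mathbf 1\{f<t\}\,dt+\int_{b'}^b\mathbf 1\{f>t\}\,dt. \tag{A.3}$$
We write $d_{\rm Kol}$ for the supremum distance between distribution functions.

**Lemma 1.** *Let $I$ fit $x$, let $\Sigma^2=q\operatorname{Var}_{P_x}(f_I)$, and let $\|\tilde x-x\|\le\delta_0$.*

*(a) $|I|\le2\kappa\Sigma$, and $\Pr[t<S_x\le t+\lambda\Sigma]\le C(\lambda+\kappa)$ for all $t$ and all $\lambda\ge0$.*

*(b) Put $\Delta=U_I(\tilde x)-U_I(x)$. For paired runs and every $t$,*
$$\Pr\big[\mathbf 1\{S_{\tilde x}>t\}\ne\mathbf 1\{S_x+\Delta>t\}\big]\le C\kappa.$$

*(c) $d_{\rm Kol}(S_x-U_I(x),Z_x)\le C\kappa$.*

*(d) $I_x$ fits $\tilde x$, and $d_{\rm Kol}(Z_x,Z_{\tilde x})\le C\kappa$.*

*Proof.* (a) The claim is trivial if $|I|=0$. Otherwise, $f_I$ equals each endpoint with probability at least $(A-1)/q$. Thus $\Sigma^2\ge(A-1)|I|^2/2$, which gives the first bound.

Clipping does not increase distances, and the values of $f_I$ differ by at most $|I|$. So (F3), applied with length $\lambda\Sigma+|I|$, bounds the probability by $C(\lambda\Sigma+|I|)/\Sigma$.

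(b) By (F1), every $\omega:\mathbb R^n\to[0,1]$ satisfies
$$e^{-\kappa^3}\le\frac{1+q\bar\omega(\tilde x)}{1+q\bar\omega(x)}\le e^{\kappa^3}. \tag{A.4}$$
Split $\omega$ according to which of the two Gaussian densities is larger, and apply (A.4) to both parts. For a maximally coupled pair this gives
$$q\,\mathbb E\big[(\omega(y)+\omega(\tilde y))\mathbf 1\{y\ne\tilde y\}\big]=q\int\omega\,|dP_x-dP_{\tilde x}|\le4\kappa^3(1+q\bar\omega(x)). \tag{A.5}$$

First take $\omega=\mathbf 1\{f\notin I\}$. Except with probability $4\kappa^3(2A+3)\le C\kappa$, every pair with $y_k\ne\tilde y_k$ has both of its $f$-values in $I$. In that case $S_{\tilde x}-S_x$ equals
$$T=\sum_k\big(f_I(\tilde y_k)-f_I(y_k)\big).$$
We have $\mathbb ET=\Delta$. If $|I|=0$, then $T=\Delta=0$ and we are done.

Otherwise, (A.5) with $\omega=(f_I-\overline{f_I}(x))^2/|I|^2$ gives
$$\operatorname{Var}T\le8\kappa^3(|I|^2+\Sigma^2)\le16\kappa^3\Sigma^2.$$
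By Chebyshev's inequality, $|T-\Delta|\le\kappa\Sigma$ except with probability $16\kappa$. The two indicators can then differ only if $t-\kappa\Sigma<S_x+\Delta\le t+\kappa\Sigma$. By (a), this has probability at most $C\kappa$.

(c) By (A.3),
$$U_I(x)-U_{I_x}(x)=\int_{a_x}^a\big(qP_x(f<t)-A\big)dt+\int_{b_x}^b\big(qP_x(f>t)-A\big)dt.$$
Both intervals fit $x$, so both integrands lie in $[-1,1]$. The difference is therefore at most $2|I_x^+|$ in absolute value. By (a) applied to $I_x^+$, a shift of this size changes the distribution function of $S_x$ by at most $C\kappa$.

(d) The first claim follows from (A.4), because $(e^{\kappa^3}-1)(1+A)\le1$. For the second, apply (b) with $I=I_x$, and then (c) at $\tilde x$. ∎

Define
$$\Omega_I(x)=\max_{\|\delta\|\le\rho}|U_I(x+\delta)-U_I(x)|.$$
If $I$ fits $x$, Lemma 1(b) gives
$$\operatorname{flip}_f(x)\le C\kappa+\Pr[-\Omega_I(x)<S_x\le\Omega_I(x)]\le C\kappa+\Pr\big[\,|I|<|S_x|\le\Omega_I(x)\big]. \tag{A.6}$$
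The second step uses Lemma 1(a) if $|I|>0$, and $\Omega_I=0$ otherwise.

This already settles the case $s\le q^{-1/2}$, where $\rho^*\le3/\sqrt q$. Indeed, the likelihood ratio $dP_{x+\delta}/dP_x$ has variance $e^{\|\delta\|^2}-1$. Cauchy–Schwarz then gives $\Omega_I(x)\le2\sqrt q\,\rho\,\Sigma\le6\kappa^8\Sigma$, and Lemma 1(a) applies.

From now on, assume $s>q^{-1/2}$ and put
$$B=\log(e/s),\qquad D=L/B,\qquad m=1+s\sqrt{2L},\qquad r=\kappa^4/m.$$
The function $s\log(e/s)$ is increasing and at most $1$ on $(0,1]$, and $B\le1+L/2\le L$. It follows that
$$D\ge1,\qquad m^2\le6D,\qquad\rho\le3\kappa^8s/D. \tag{A.7}$$

#### Freezing the clipping interval on an arc

Lemma 1(d) compares nearby inputs. Two points of a short arc are far apart in high dimension, but isoperimetry lets us compare them as well.

**Lemma 2.** *Let $X_1,X_2$ each have law $\mathcal N(z,\varsigma^2I)$, with $0<\varsigma\le\kappa\delta_0$. With probability at least $1-C\kappa$ over their values $(x_1,x_2)$, the interval $I=I_{x_2}$ fits $x_1$ and*
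$$d_{\rm Kol}\big(S_{x_1},\,S_{x_2}+U_I(x_1)-U_I(x_2)\big)\le C\kappa.$$

*Proof.* Suppose that real functions $g_1,g_2$ satisfy $g_1(x)\ge g_2(x')$ whenever $\|x-x'\|\le\delta_0$. Let $p=\Phi(-1/(2\kappa))$, and choose $t$ with
$$\Pr[g_1(X_1)<t]\le p\le\Pr[g_1(X_1)\le t].$$
Then $g_2\le t$ on the $\delta_0$-neighborhood of $\{g_1\le t\}$. By (F2), this neighborhood has measure at least $1-p$. Hence
$$\Pr[g_1(X_1)<g_2(X_2)]\le2p\le C\kappa^2. \tag{A.8}$$

The statement that $I_{x'}$ fits $x$ consists of four inequalities of this form. They compare $a_{x'}$ and $b_{x'}$ with the extreme endpoints allowed at $x$. By Lemma 1(d) and (A.8), $I_{X_2}$ fits $X_1$ except with probability $C\kappa^2$.

Let $\lambda=C\kappa\ge\kappa$ be the bound in Lemma 1(d), and let $Q_x$ be the quantile function of $Z_x$. For $\|x-x'\|\le\delta_0$ we have $Q_x((j+1)\lambda)\ge Q_{x'}(j\lambda)$ whenever $j\ge1$ and $(j+1)\lambda<1$. Apply (A.8) to each of these inequalities, with $X_1,X_2$ in both orders. Except with probability $C\kappa$, we obtain $d_{\rm Kol}(Z_{x_1},Z_{x_2})\le2\lambda$. Lemma 1(c), applied at $x_1$ and at $x_2$, completes the proof. ∎

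We choose the clipping interval at an *anchor* lying slightly off the circle:
$$X^\circ=s(\xi\cos r+\xi''\sin r).$$
From here on, $I=I_{X^\circ}$ and $w=|I|$. Let $S^\circ$ be the sum from a run at $X^\circ$ with independent noise. Define the random entire function
$$G(z)=S^\circ+U_I(X(z))-U_I(X^\circ).$$

For $|\theta|\le r$, the vectors $X(\theta)$ and $X^\circ$ have correlation $\cos\theta\cos r>0$. They can therefore be written as a common Gaussian vector plus two independent Gaussian vectors, each of variance
$$s^2(1-\cos\theta\cos r)\le s^2r^2\le(\kappa\delta_0)^2$$
per coordinate. Condition on the common vector, and apply Lemma 2 and (A.6). For every $|\theta|\le r$, we get
$$\mathbb E\operatorname{flip}_f(X)\le C\kappa+\Pr\big[w<|G(\theta)|\le\Omega_I(X(\theta))\big]. \tag{A.9}$$

#### Replacing the adversary by the circle

**Lemma 3.** *Let $r_1=6\rho/(\kappa s)$. For each $|\theta|\le r$, with probability at least $1-4\kappa$,*
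$$\max_{|z|\le r_1}|G(\theta+z)|\ge3\,\Omega_I(X(\theta)).$$

*Proof.* Write $X(\theta+z)=x\cos z+Y\sin z$, where $x=X(\theta)$ and $Y=s(\xi'\cos\theta-\xi\sin\theta)$. Then
$$X^\circ=(x\cos\theta-Y\sin\theta)\cos r+s\xi''\sin r.$$
Condition on $(x,X^\circ,S^\circ)$. This fixes $I$ and $\Omega=\Omega_I(x)$. The vector $Y$ remains an isotropic Gaussian, with some mean, and with variance
$$\frac{s^2\sin^2r}{\sin^2r+\cos^2r\sin^2\theta}\ge\frac{s^2}2.$$

We may assume $\Omega>0$. Expand $U_I(x+\delta)=\sum_{k\ge0}T_k(\delta)$ into homogeneous Taylor terms. At a maximizing $\delta$, some $k\ge1$ has $|T_k(\delta)|\ge2^{-k}\Omega$. So there is a real unit vector $v$ with $|T_k(v)|\ge\Omega(2\rho)^{-k}$.

The coefficient of $z^k$ in $G(\theta+z)$ equals $T_k(Y)$ plus terms of lower degree in $Y$. Condition also on the component of $Y$ orthogonal to $v$. The coefficient becomes a polynomial of degree $k$ in $v\cdot Y$, with leading coefficient $T_k(v)$.

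The density of $v\cdot Y$ is at most $1/s$. By (F4), except with probability $4\kappa$, the coefficient has absolute value at least $|T_k(v)|(\kappa s)^k$. Cauchy's estimate then bounds the maximum from below by $\Omega(\kappa sr_1/2\rho)^k=3^k\Omega$. ∎

#### Controlling growth on the arc

For an entire function $g$, write $M_g(t)=\max_{|z|\le t}|g(z)|$. The next lemma is a one-variable estimate of classical type.

**Lemma 4.** *Suppose $0<M_g(12t)\le e^NM_g(t)$. For $0<u\le t$ and $\tau>0$, the set of $\theta\in[-t,t]$ with*
$$\max_{|z|\le u}|g(\theta+z)|>e^\tau|g(\theta)|$$
*has measure at most $CNu/\tau$.*

*Proof.* Rescale so that $t=1$, and choose $|z_0|\le1$ with $|g(z_0)|=M_g(1)$. Let $z_1,\dots,z_k$ be the zeros of $g$ in $|z-z_0|\le5$, and put $p(z)=\prod_j(z-z_j)$. Jensen's formula on $|z-z_0|\le11$ gives $k\le2N$.

On $|z-z_0|=11$ we have $|p(z)|\ge6^k\ge|p(z_0)|$. By the maximum principle, we can therefore write $g/p=e^\psi$ on $|z-z_0|\le5$ with $\operatorname{Re}(\psi-\psi(z_0))\le N$. The Borel–Carathéodory inequality gives $|\psi'|\le CN$ on $|z|\le2$. Thus $\psi$ contributes at most $CNu$ to $\log|g(\theta+z)/g(\theta)|$. We may assume that this is at most $\tau/4$, since otherwise the lemma is trivial.

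Put $\zeta_j=\theta-\operatorname{Re}z_j+i(|\operatorname{Im}z_j|+u)$. For $|z|\le u$ we have $|\theta+z-z_j|\le|\zeta_j+\operatorname{Re}z|$. Using $\log|1+v|\le\operatorname{Re}v+|v|^2/2$, we obtain
$$\log\Big|\frac{p(\theta+z)}{p(\theta)}\Big|\le\sum_j\log\frac{|\zeta_j|}{|\theta-z_j|}+\frac{u^2}2\sum_j\frac1{|\zeta_j|^2}+u\Big|\sum_j\operatorname{Re}\frac1{\zeta_j}\Big|.$$

The first two terms are nonnegative. Their integrals over $\theta\in\mathbb R$ are $\pi ku$ and at most $\pi ku/2$. In the third term, each $\operatorname{Re}(1/\zeta_j)$ is $\pi$ times the Hilbert transform of a Poisson kernel of mass one. By Markov's inequality and (F5), each term exceeds $\tau/4$ on a set of measure at most $Cku/\tau$. ∎

We now bound the growth of $G$. This is the step that gives the optimal dependence on $q$.

**Lemma 5.** *Let $\tau=Dr/\kappa+m/\kappa^2$. With probability at least $1-C\kappa$,*
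$$M_G(12r)\le e^{3\tau}\max\{M_G(r),w\}.$$

*Proof.* **A fixed core interval.** Choose constants $a_0,b_0$ with
$$\Pr[a_X>a_0]\le\kappa\le\Pr[a_X\ge a_0],\qquad\Pr[b_X<b_0]\le\kappa\le\Pr[b_X\le b_0].$$
We claim that $a_0\le b_0$. If not, $P_x(f>b_0)$ is at most $A/q$ on $\{b_x\le b_0\}$ and at least $1-A/q$ on $\{a_x\ge a_0\}$. Since $A/q<\kappa$, (F1) shows that the distance between these sets is at least
$$2\Phi^{-1}(1-A/q)>2s\,\Phi^{-1}(1-\kappa).$$
Both sets have probability at least $\kappa$, which contradicts (F2).

Put $I_0=[a_0,b_0]$ and $w_0=|I_0|$. Except with probability $2\kappa$, we have $I_0\subseteq I$. Write $G=g_0+g_1+\text{const}$, where
$$g_0(z)=q\,\overline{(f_{I_0}-a_0)}\,(X(z)),\qquad g_1(z)=q\,\overline{(f_I-f_{I_0})}\,(X(z)).$$

**The tail $g_1$.** The interval $I$ is correlated with the circle, so we need a bound that is uniform over clipping levels. Define
$$H(\zeta)=\sup_{t\ge b_0}\big|\overline{\mathbf 1\{f>t\}}(\zeta)\big|,\qquad\ell(x)=\log\big(1+qP_x(f>b_0)\big).$$

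Fix a real $x$, and put $p=P_x(f>b_0)$. Order the set $\{f>b_0\}$ by decreasing $f$, breaking ties by the first coordinate. For each $j\ge0$, cut it into $2^j$ consecutive cells of equal $P_x$-measure. Up to a null set, each $\{f>t\}$ with $t\ge b_0$ is a disjoint union of at most one cell from each generation. Applying (A.1) to the cells gives, for $\eta^2\le1/3$,
$$\mathbb E_WH(x+\eta W)\le\sum_{j\ge0}2^{j/2}(p2^{-j})^{1/(1+\eta^2)}\le Cp^{1/(1+\eta^2)}.$$
Since $qp^{1/(1+\eta^2)}\le e^{\eta^2L}(1+qp)$, it follows that
$$\mathbb E_W\log\big(1+qH(x+\eta W)\big)\le C+\eta^2L+\ell(x).$$

The function $\ell$ is $\sqrt{2L}$-Lipschitz, and $\ell(X)\le\log(1+A)$ with probability at least $\kappa$. By (F2),
$$\mathbb E\ell(X)\le\log(1+A)+m\sqrt{2\log(1/\kappa)}\le Cm/\kappa.$$
For $|z|=24r$, the parameter in (A.2) satisfies $\eta\le Csr\le C\kappa^4/\sqrt L$. Hence, on that circle,
$$\mathbb E\log(1+qH(X(z)))\le Cm/\kappa.$$

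For each $t$, the function $\log(1+q|\overline{\mathbf 1\{f>t\}}(X(z))|)$ is nonnegative and subharmonic. On $|z|\le12r$ it is therefore at most three times its mean over $|z|=24r$. That mean is at most the corresponding mean of $\log(1+qH(X(z)))$. By Markov's inequality, except with probability $C\kappa$, we have $qH(X(z))\le e^{m/\kappa^2}$ throughout $|z|\le12r$.

The same argument applies to the sets $\{f<t\}$ with $t\le a_0$. By (A.3), except with probability $C\kappa$,
$$w_0\le w\qquad\text{and}\qquad M_{g_1}(12r)\le e^\tau w. \tag{A.10}$$

**The core $g_0$.** We claim that, except with probability $C\kappa$,
$$M_{g_0'}(12r)\le e^\tau\max\{|g_0'(0)|,w_0\}. \tag{A.11}$$
If $w_0=0$, then $g_0=0$, so assume $w_0>0$. Since $s=e^{1-B}$,
$$\sqrt2\,s\sinh(B/2)=\tfrac e{\sqrt2}\big(e^{-B/2}-e^{-3B/2}\big)<1.$$
Thus (A.1) and (A.2) give $\mathbb E|g_0(z)|\le qw_0$ for $|z|\le B/2$.

Put $t=B/48$. Cauchy's integral formula on $|z|=24t$ gives $\mathbb EM_{g_0'}(12t)\le Cqw_0$. So the event
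$$\mathcal E=\{M_{g_0'}(12t)\le q^2w_0\}$$
fails with probability at most $C/q\le C\kappa$.

Call $\theta\in[-t/2,t/2]$ *bad* if
$$\max_{|z|\le12r}|g_0'(\theta+z)|>e^\tau\max\{|g_0'(\theta)|,w_0\}.$$
Note that $12r\le t/2$. If $M_{g_0'}(t)\le w_0$, there are no bad points. Otherwise, on $\mathcal E$, Lemma 4 with $N=2L$ bounds their measure by $CLr/\tau$.

Because $I_0$ is deterministic, the law of $g_0$ is invariant under real shifts. All points are therefore bad with the same probability, which is at most
$$C\kappa+\frac{CLr}{\tau t}\le C\kappa+\frac{CDr}\tau\le C\kappa.$$
This proves (A.11).

**Combining the two parts.** Assume (A.10) and (A.11), and let $\mu=\max\{M_G(r),w\}$. By Cauchy's estimate,
$$r|g_0'(0)|\le r|G'(0)|+r|g_1'(0)|\le2e^\tau\mu.$$
Also $rw_0\le\mu$. Therefore
$$M_G(12r)\le|G(0)|+12r\,M_{g_0'}(12r)+2M_{g_1}(12r)\le27e^{2\tau}\mu\le e^{3\tau}\mu.\qquad∎$$

#### Completing the proof

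By (A.9) and Lemma 3, for every $|\theta|\le r$,
$$\mathbb E\operatorname{flip}_f(X)\le C\kappa+\Pr\Big[|G(\theta)|>w\ \text{ and }\max_{|z|\le r_1}|G(\theta+z)|>e\,|G(\theta)|\Big].$$
Average this over $\theta\in[-r,r]$. By (A.7), $r_1\le18\kappa^7/D\le r$.

Suppose the event of Lemma 5 holds. If $M_G(r)\le w$, no $\theta$ contributes. Otherwise, apply Lemma 4 with $N=3\tau$ and growth factor $e$. It bounds the fraction of contributing $\theta$ by
$$\frac{C\tau r_1}r=C\Big(\frac D\kappa+\frac{m^2}{\kappa^6}\Big)r_1\le\frac{CD}{\kappa^6}\cdot\frac{\kappa^7}D=C\kappa.$$
Hence $\mathbb E\operatorname{flip}_f(X)\le C\kappa$. ∎

### A.3 Proof of Theorem 2

For $i<j$, feature $j$ is ranked above feature $i$ exactly when the sum for $f=h_j-h_i$ is positive. If features are ranked by absolute value, their order is determined by the four indicators for $f=\pm h_j\pm h_i$.

Let $n^2\Lambda(x)$ be the sum of $\operatorname{flip}_f(x)$ over all these functions and all pairs. Theorem 1 gives $\mathbb E\Lambda(X)\le C(\rho/\rho^*)^{1/8}$.

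Consider paired runs at $x$ and $\tilde x$, with $\|\tilde x-x\|\le\rho$. Let $\ell_K$ be the number of top-$K$ features of the first run that are missing from the top $K$ of the second. Each feature that leaves is reversed with each feature that enters, so at least $\ell_K^2$ pairs are reversed. Hence
$$\mathbb E\max_K\ell_K^2\le n^2\Lambda(x). \tag{A.12}$$
Moreover, the overlaps of the two runs with any third set differ by at most $\ell_K$.

(a) Take the third set from an independent run at $x$. Then $|\bar R(x,\tilde x,K)-\bar R(x,x,K)|\le n\sqrt{\Lambda(x)}$ for all $K$ and all admissible $\tilde x$. Average over $X$ and apply Jensen's inequality.

(b) Generate the attacked run together with a paired virtual run at $X$. Given everything the adversary has seen, the virtual run has the law of an ordinary run at $X$. Given $X$ and the reference run, it is therefore exchangeable with the $k$ reruns. So its overlap with the reference run is strictly smaller than all of theirs with probability at most $1/(k+1)$.

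By (A.12), $\Pr[\ell_K>\alpha n]\le\mathbb E\Lambda(X)/\alpha^2$. Outside these two events, the certificate holds. ∎

### A.4 Proof of Theorem 3

The function $\Psi=\log\max\{|\bar f|/\gamma,1\}$ is nonnegative and plurisubharmonic on $\mathbb C^n$. The mean of the periodic subharmonic function $\Psi(X(\theta+i\beta))$ over $\theta\in[0,2\pi]$ is convex in $\beta$. Hence $J(\beta)=\mathbb E\Psi(X(i\beta))$ is convex.

Let $\beta_0=\operatorname{arsinh}(1/(\sqrt2s))$. By (A.1), (A.2) and Jensen's inequality, $J(\beta_0)\le\frac12\log(1+V^2/\gamma^2)$. Choose $\beta\le\beta_0$ with $\sqrt2s\sinh\beta=3\rho$, so that $\beta\le3\rho/(\sqrt2s)$. Convexity and $J(0)\ge0$ give
$$\mathbb E\big[\Psi(X+3\rho W)-\Psi(X)\big]=J(\beta)-J(0)\le\frac{3\rho}{2\sqrt2\,s\beta_0}\log\Big(1+\frac{V^2}{\gamma^2}\Big). \tag{A.13}$$

For every $x$, circular symmetry of $W$ and the sub-mean inequality give $\mathbb E_W\Psi(x+3\rho W)\ge\Psi(x)$.

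Now suppose that $|\bar f(x)|\ge\gamma$ and $\bar f(x+tv)=0$, where $v$ is a unit vector and $0<t\le\rho$. Apply the sub-mean inequality to the component of $W$ orthogonal to $v$. Then apply Jensen's formula on the complex line through $x$ in direction $v$. Writing $W_1=v\cdot W$, we get
$$\mathbb E_W\Psi(x+3\rho W)\ge\mathbb E\log\frac{|\bar f(x+3\rho W_1v)|}\gamma\ge\Psi(x)+\mathbb E\log(3|W_1|)\ge\Psi(x)+0.81.$$
The last step uses $\mathbb E\log|W_1|=-\gamma_{\rm E}/2$, where $\gamma_{\rm E}$ is Euler's constant.

The probability in the theorem is thus at most the right side of (A.13) divided by $0.81$. Finally, $3/(2\sqrt2\cdot0.81)<1.31$ and $\operatorname{arsinh}(1/\sqrt2)>0.658$. ∎

### A.5 Proof of Theorem 4

For an integer $k\le n$ to be chosen, let
$$\phi(y)=\operatorname{sign}(y_1\cdots y_k)\min_{i\le k}|y_i|.$$
Iterating $(a,b)\mapsto(|a+b|-|a-b|)/2$ computes $\phi$ with $O(k)$ ReLU units. With $\phi_\pm=\max\{\pm\phi,0\}$, define
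$$F(y)=\sum_{i\le n/2}\min\{y_i+M,\,M^2\phi_+(y)\}+\sum_{i>n/2}\min\{y_i+M,\,M^2\phi_-(y)\}.$$
Consider the set $\mathcal G=\{\|y\|_\infty<M,\ |\phi(y)|>2/M\}$. There, $\nabla F$ is the indicator vector of the first half of the features if $\phi>0$, and of the second half if $\phi<0$. All the listed saliency methods coincide on $\mathcal G$.

Once $k$ and $x_0$ are fixed, we take $M$ large. Then, with probability at least $0.99$ over $X$, a run at $X$ has all its samples in $\mathcal G$ with probability at least $0.99$. Since $\mathcal G$ is invariant under sign changes, the same holds after reflecting any coordinate of $X$.

When all samples lie in $\mathcal G$, the top $K$ features are determined by the majority of $q$ independent signs with mean
$$u(x)=\prod_{i\le k}(2\Phi(x_i)-1).$$
By Chernoff's bound, the sum of these signs fails to have the strict sign of $u(x)$ with probability at most $(1-u(x)^2)^{q/2}$. Reflecting a coordinate $i\le k$ negates $u$ and moves $x$ by $2|x_i|$. It therefore suffices to ensure that, with probability at least $0.98$,
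$$(1-u(X)^2)^{q/2}\le0.01\qquad\text{and}\qquad\min_{i\le k}|X_i|\le C\rho^*. \tag{A.14}$$
Indeed, runs at $X$ and at its reflection then select opposite halves of the features, each with probability at least $0.98$.

Write $B=\log(e/s)$.

*Case 1: $s>0$ and $L\ge800B$.* Take $x_0=0$ and $k=\lfloor L/(800B)\rfloor$. Since $|2\Phi(t)-1|\ge\frac12\min\{|t|,1\}$, we have $\mathbb E\log(1/|u(X)|)\le2kB$. With probability at least $0.99$, it follows that
$$|u(X)|\ge e^{-200kB}\ge q^{-1/4}.$$
This gives the first part of (A.14). With probability at least $0.99$, we also have $\min_{i\le k}|X_i|\le Cs/k\le C\rho^*$.

*Case 2: $s=0$ or $L<800B$.* Here $s\le800\rho^*$. Take $k=1$ and $x_0=(3s+5/\sqrt q,0,\dots,0)$. With probability at least $0.99$,
$$5/\sqrt q\le X_1\le6s+5/\sqrt q\le C\rho^*.$$
Comparing the Gaussian measures of a square and its inscribed disc gives $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$. Hence
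$$(1-u(X)^2)^{q/2}\le e^{-qX_1^2/4}<0.01.\qquad∎$$

## B Related Works

Levine et al. (2019) extended the randomized smoothing bound of Cohen et al. (2019) to saliency maps, and their Lipschitz lemma is our (F1). Liu et al. (2022) improved the top-$K$ certificate using Rényi divergence. Anani et al. (2025) certify individual pixels whose top-$K$ membership has a probability margin. Mohapatra et al. (2020) enlarge certified regions for classifiers by estimating derivatives of the smoothed function. All of these results concern population quantities at a given input.

Zargarbashi et al. (2026) study classification certificates that hold marginally over inputs, and also assume fresh noise at test time. Their method calibrates a proxy certificate on held-out data. The exchangeability step in Theorem 2(b) is the usual one from conformal prediction (Vovk et al., 2005).

The random Gaussian circle was used by Kane (2009) to bound the surface area of polynomial threshold functions. Products of linear forms, which underlie Theorem 4, are the extremal examples there. Bounding zero sets through complex growth and Jensen's formula follows the approach of Donnelly and Fefferman (1988).

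Kelley and Meka (2021) and O'Donnell et al. (2021) show that a low-degree polynomial has small relative variation near most Gaussian points. The preprint arXiv:2612.47788 develops such estimates from a weak-type bound for trigonometric polynomials that is linear in the degree, in the same spirit as Lemma 4. These polynomial results are the closest analogues of Theorem 3. They do not address the finite-sample problem of Theorem 1, where $f$ has no assumed moments and the analytic function that governs the ranking changes with the input.
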